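\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\kp}{k^{\mathrm p}}
\newcommand{\kI}{k^{\mathrm I}}
\newcommand{\Vt}{V_{\mathrm{tot}}}
\newcommand{\TC}{\tilde T_{\mathrm C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Return Temperature Regulation in Mirrored Multi-Producer District
Heating Systems: Sharp PI Gain Bounds and Passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the producers of a district heating system can regulate the
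temperature of the water that returns to them with decentralized PI
controllers. This output is not passive, and in some networks every choice of
positive gains is unstable. We give a positive answer for networks without heat
losses, at constant flows, whose return layer mirrors an acyclic supply flow.
The static heat exchange matrices of such networks are exactly the completely
positive matrices without zero rows, and their frequency responses obey a
gain--phase inequality that involves only mean transport times. When the static
matrix is nonsingular, as is necessary for arbitrary setpoints, three
consequences follow for any meshed topology. First, we obtain a tuning rule,
with optimal constant $\pi/2$, that needs only the total water volume and a
lower bound on each producer's flow. Second, we determine, up to its boundary,
the set of common normalized gains that stabilize all networks with a given
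bound on the mean round-trip times. Third, a local mean--variance condition
makes the closed loop shifted passive at the consumers, which gives global
stability for monotone Lipschitz loads.
\end{abstract}

\section{Introduction}

A producer in a district heating (DH) system is often more sensitive to the
water it receives than to the water it sends. The return temperature limits the
heat recovered by a condensing boiler, and it is the coolant temperature of an
engine or data center that sells its waste heat. When several producers share a
meshed network, this temperature depends on what all of them did hours earlier.

Machado, Cucuzzella and Scherpen \cite{MCS} developed a thermo-hydraulic model
of such systems, with a storage tank at each producer. At constant flows, they
proved shifted passivity from the producers' powers to their \emph{outlet}
temperatures. Under a detectability condition, decentralized PI controllers with
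any positive gains then regulate these temperatures. Their distribution network
is symmetric, but the passivity proof makes no use of this. We ask what happens
when the thermometer of each controller is moved from the producer's outlet to
its inlet. Passivity is then lost, and symmetry becomes decisive.

The decentralized scheme in \cite{MFCS} regulates supply temperatures and tank
volumes, and it uses the consumers' flows to regulate the consumers' outlet
temperatures. Transport delays are treated for one producer in \cite{BVKK}, and
in \cite{EG} through linear matrix inequalities that are solved for a given
system. Oscillations caused by delays and flow adjustments in a two-supplier
system are analyzed in \cite{Fri}. Mirrored layers are a common modeling choice
\cite{MFCS,SAKK}. We know of no stability guarantee, valid for all topologies,
for feedback on the producers' return temperatures.

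The closest mathematical results concern delay equations. Bernard and Crauste
\cite{BC} showed that, for a \emph{scalar} first-order equation, stability with
a discrete delay implies stability for every delay distribution with the same
mean. In particular, a pure integrator loop is stable if gain times mean delay
is below $\pi/2$. Network bounds with this constant are known for consensus with
symmetric link delays, in terms of the largest delay \cite{BF}, and for Internet
congestion control \cite{JT,Vin}. In the latter, forward and backward delays add
up to a fixed round-trip time for each source, so the loop matrix is similar to
a diagonal matrix times a Hermitian one. Water can leave one producer and return
to another by many routes of different durations. Its loop matrix is complex
symmetric, and the Hermitian argument does not apply.

\medskip
\noindent\textbf{Contributions:} We work with the thermal model of \cite{MCS} at
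constant, mirrored flows (Assumption~\ref{as:mirror}). We factor its loop matrix
as a sum of squares and characterize the possible static gains
(Theorem~\ref{th:model}). Our main tool is a gain--phase inequality for all such
sums of squares (Theorem~\ref{th:phase}). For nonsingular static gain, it
carries the scalar mean-delay bound $\pi/2$ over to networks with heterogeneous
gains (Theorem~\ref{th:het}). It also gives the exact robust stability region,
up to its boundary, for a common tuning (Theorem~\ref{th:exact}). Finally, we
give a local condition under which the closed loop is passive at the consumers
(Theorem~\ref{th:pass}). Section~\ref{sec:ex} shows that equal topology of the
two layers is not enough for these conclusions.

\medskip
\noindent\textbf{Notation:} The imaginary unit is $\jj$, the conjugate transpose
of $v$ is $v^*$, and $\one$ is a vector of ones. A tilde denotes deviation from
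an equilibrium. A matrix is \emph{completely positive} if it is a finite sum of
terms $bb^\top$ with $b$ entrywise nonnegative \cite{BS}. Density and specific
heat are normalized to one.

\section{System Setup}

There are $m$ producers, indexed by $i$ and $l$, and finitely many consumers,
indexed by $c$. The supply layer is a finite graph whose edges are pipes and
whose nodes are junctions. Producer $i$ feeds a flow $q_i>0$ through the hot
layer of its tank into a supply junction. It receives the same flow from a
return junction through the cold layer. Consumer $c$ takes a flow $d_c>0$ from
the supply layer to the return layer. Let $Q=\diag(q_i)$ and $D=\diag(d_c)$.
Stagnant pipes and junctions are discarded, and every other pipe $e$ is oriented
along its flow $q_e>0$. Mass is conserved at each junction $n$, whose total
throughput is denoted by $\Phi_n$.

We call each pipe, heat exchanger and tank layer a \emph{cell}. As in
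\cite[Corollary~1]{MCS}, junctions have zero volume and deliver the
flow-weighted mean of their incoming temperatures. A cell with volume $V>0$ and
flow $q$ obeys
\begin{equation}\label{eq:cell}
V\dot T=q\,(T^{\mathrm{in}}-T)+\text{(injected power)},
\end{equation}
and its \emph{residence time} is $V/q$. The injected power is $P_i$ in the
exchanger of producer $i$, $-L_c$ in the exchanger of consumer $c$, and zero
elsewhere. The loads $L_c$ are constant except in Section~\ref{sec:pass}. The
sum of all cell volumes is $\Vt$.

\begin{assumption}\label{as:mirror}
(i) All flows are constant. (ii) The supply flow has no directed cycle.
(iii) The return layer is a copy of the supply layer with the same pipe volumes
and reversed flows. Each tank and each consumer is attached to a supply junction
and to its copy.
\end{assumption}

We call such a system \emph{mirrored}. The underlying graph may have any number
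of loops. The usual uniqueness argument for resistive networks shows that the
assumption describes the normal operation of paired pipes.

\begin{proposition}
Let the two layers be copies of one graph, with tanks and consumers attached as
in (iii). Suppose that paired pipes have the same volume and the same odd,
strictly increasing pressure-loss law $f_e$, and that no pump acts on a cycle of
either layer. Then every hydraulic steady state with $q_i,d_c>0$ is mirrored.
\end{proposition}

\begin{proof}
Give both layers the same reference orientation, with incidence matrix
$\mathcal B$, and let $q^{\mathrm s},q^{\mathrm r}$ be their flow vectors. The
injections into the layers are opposite, so
$\mathcal B(q^{\mathrm s}+q^{\mathrm r})=0$. Pressure losses sum to zero around
each cycle, so $f(q^{\mathrm s})$ and $f(-q^{\mathrm r})$ lie in the range of
$\mathcal B^\top$. Hence
$(q^{\mathrm s}+q^{\mathrm r})^\top(f(q^{\mathrm s})-f(-q^{\mathrm r}))=0$, and
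strict monotonicity gives $q^{\mathrm r}=-q^{\mathrm s}$. A directed cycle is
impossible because its total loss would be positive.
\end{proof}

Let $y_i$ be the temperature of the cold layer of tank $i$, which is the inlet
temperature of producer $i$. We apply the PI controllers of \cite{MCS} to this
output:
\begin{equation}\label{eq:pi}
P_i=-\kp_i(y_i-y_i^\star)+z_i,\qquad \dot z_i=-\kI_i(y_i-y_i^\star),\qquad
\kI_i>0 .
\end{equation}
The \emph{normalized gains} are
\[
a_i=1-\kp_i/q_i,\qquad k_i=\kI_i/q_i,\qquad A=\diag(a_i),\qquad K=\diag(k_i).
\]
We call the closed loop \emph{stable} if its system matrix is Hurwitz. In that
case $y\to y^\star$ exponentially, for all initial states, setpoints and
constant loads.

\section{Heat Exchange Model}\label{sec:model}

In this section we describe how the producers see each other. Put
$u_i=y_i+P_i/q_i$. The exchanger of producer $i$ then obeys
$V\dot T=q_i(u_i-T)$. With $u$ as input, the cells form an acyclic cascade, so
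the system matrix is triangular and Hurwitz. Let $G(s)$ be the transfer matrix
from $u$ to $y$. Every route from $u$ to $y$ crosses at least four cells. Thus
the transfer matrix $(I-G)^{-1}GQ^{-1}$ from $P$ to $y$ is $O(s^{-4})$ at
infinity and is not passive.

For a directed supply path $p$ from producer $i$ to consumer $c$, define
\[
w_p=q_i\,d_c\,\frac{\prod_{e\in p}q_e}{\prod_{n\in p}\Phi_n},
\]
where the lower product includes the end junctions. This is the flow along $p$
when every junction splits each inflow in proportion to its outflows, as in
power flow tracing \cite{Bia}. By mass balance, the weights of the paths leaving
$i$, reaching $c$, or using $e$ sum to $q_i$, $d_c$, or $q_e$, respectively.
With $\tau_e$ the residence time of pipe $e$, let
\begin{equation}\label{eq:H}
H_{ci}(s)=\frac1{d_c}\sum_{p:\,i\to c}w_p\prod_{e\in p}\frac1{1+\tau_es},
\qquad X=H(0).
\end{equation}
Thus $X_{ci}$ is the share of producer $i$ in the water of consumer $c$.

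A \emph{trip} from $i$ to $l$ is a pair of paths $p:i\to c$ and $p':l\to c$. It
carries the flow $w_pw_{p'}/d_c$ out along $p$ and back along the copy of $p'$.
Its duration is the sum of the residence times of its cells, from the exchanger
of $i$ to the cold layer of $l$ inclusive. The \emph{mean round-trip time}
$\theta_i$ is the average of two flow-weighted mean durations: that of the trips
starting at $i$ and that of the trips ending at $i$.

A cell with residence time $\tau$ acts as the lag $(1+\tau s)^{-1}$. Let the
diagonal matrices $E$, $\Gamma_{\mathrm h}$ and $\Gamma_{\mathrm c}$ collect,
respectively, the lags of the consumers, the products of the lags of each
producer's exchanger and hot layer, and the lags of the cold layers. For
$\re s\ge0$ define
\begin{equation}\label{eq:M}
\Gamma=\Gamma_{\mathrm h}\Gamma_{\mathrm c},\qquad
N=E^{1/2}H\Gamma^{1/2},\qquad M=N^\top DN,\qquad M_0=M(0),
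\end{equation}
where the principal square root is taken lag by lag.

\begin{definition}
A \emph{completely positive kernel} is a finite or countable sum
$\sum_r h_r(s)h_r(s)^\top$, where each entry of each vector $h_r$ is the Laplace
transform of a nonnegative measure on $[0,\infty)$ with finite mass and first
moment. We require the sum and its termwise derivative to converge at $s=0$.
\end{definition}

\begin{theorem}\label{th:model}
For mirrored systems the following holds.
\begin{enumerate}[label=(\Roman*),wide,labelindent=0pt]
\item $M$ is a completely positive kernel, and $G=\Lambda Q^{-1}M\Lambda^{-1}$
with the diagonal matrix $\Lambda=\Gamma_{\mathrm c}\Gamma^{-1/2}$.
\item $M_0\one=Q\one$, $\;-M'(0)\one=Q\theta$, and $\sum_iq_i\theta_i=\Vt$.
\item The matrices that occur as $M_0=X^\top DX$ are exactly the completely
positive matrices without zero rows.
\item An equilibrium with $y=y^\star$ exists for every $y^\star$ if and only if
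$M_0$ is nonsingular.
\end{enumerate}
\end{theorem}

\begin{proof}
(I) Multiplying the mixing ratios along a supply path $p$ gives $w_p/d_c$.
Multiplying them along its reversed copy gives $w_p/q_i$. Both paths have the
same lags. Hence the supply layer has transfer matrix $H$, the return layer has
transfer matrix $Q^{-1}H^\top D$, and
$G=\Gamma_{\mathrm c}Q^{-1}H^\top DEH\Gamma_{\mathrm h}$. This is the stated
similarity. The function $(1+\tau s)^{-1/2}$ is the Laplace transform of the
probability density $(\pi\tau t)^{-1/2}e^{-t/\tau}$. So the rows of $D^{1/2}N$
serve as the vectors $h_r$.

(II) The entry $M_{il}$ is a sum over the trips from $i$ to $l$. At $s=0$, the
term of $(p,p')$ equals the flow of that trip. Its logarithmic derivative there
is minus the average of the durations of $(p,p')$ and $(p',p)$. This gives the
first two identities. The flows of the trips through a cell add up to the flow
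of that cell, and flow times residence time is volume. This gives the third.

(III) Necessity follows from (I) and (II). Conversely, take
$\sum_cb_cb_c^\top$ with no zero row and with $b_c\ge0$, $b_c\neq0$. Give each
producer and each consumer its own junction. Whenever $b_{ci}>0$, join $i$ to
$c$ by a pipe with flow $b_{ci}\one^\top b_c$. Then $d_c=(\one^\top b_c)^2$ and
$X_{ci}=b_{ci}/\one^\top b_c$, so $M_0=\sum_cb_cb_c^\top$. These flows need no
pump inside the layers, since quadratic friction with coefficient $q_e^{-2}$
gives every pipe the same pressure loss.

(IV) At equilibrium, $Qy=M_0u-X^\top L$, and $u$ is free.
\end{proof}

In view of (IV), the following assumption is necessary for our control problem.

\begin{assumption}\label{as:rank}
$M_0$ is nonsingular. Equivalently, $X$ has full column rank.
\end{assumption}

\begin{remark}
Assumption~\ref{as:rank} holds, for example, if each producer is the only
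supplier of some consumer. The two layers of a tank need not have equal volumes.
They enter $\theta$ only through their sum, so $\theta$ does not depend on the
states of charge.
\end{remark}

\section{A Gain--Phase Property}

In this section we bound the phase lag of a completely positive kernel in every
direction. Producers may oscillate against each other, so we need an inequality
for signed measures. Its proof is in Appendix~\ref{app:lemma}. For
$\phi\in(0,\pi]$, define a real-linear functional on $\mathbb C$ by
\begin{equation}\label{eq:ell}
\ell_\phi(\zeta)=b\im\zeta-\lambda\re\zeta,\qquad
b=\phi\sin\phi+\cos\phi,\qquad \lambda=\sin\phi-\phi\cos\phi .
\end{equation}
Then $\ell_\phi(e^{\jj t})=\phi\cos(t-\phi)+\sin(t-\phi)$. In particular,
$\ell_\phi(e^{\jj\phi})=\phi$.

\begin{lemma}\label{lem:key}
Let $\nu$ be a finite real signed measure on $[0,\infty)$ with
$\int t\,d|\nu|<\infty$, and let $\zeta=\int e^{\jj t}d\nu(t)$. Then, for every
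$\phi\in(0,\pi]$,
\[
\ell_\phi(\zeta^2)\le 2\int d|\nu|\,\int t\,d|\nu| .
\]
\end{lemma}

\begin{theorem}\label{th:phase}
Let $F$ be a completely positive kernel, let $v$ be a complex vector, and let
$\re s\ge0$ and $\omega=\im s\ge0$. If $v^*F(s)v=\varrho e^{-\jj\phi}$ with
$\varrho\ge0$ and $0\le\phi\le\pi$, then
\begin{equation}\label{eq:phase}
\varrho\,\phi\le\omega\sum_i\big(-F'(0)\one\big)_i\,|v_i|^2 .
\end{equation}
\end{theorem}

\begin{proof}
The case $\phi=0$ is trivial, so let $\phi>0$. Consider one term $hh^\top$ of
$F$. Let $\eta_i$ be the measure whose transform is the $i$th entry of $h$, with
mass $x_i$ and first moment $x_i'$. For a real vector $\alpha$, the complex
conjugate of $h(s)^\top\alpha$ equals $\int e^{\jj t}d\nu$, where $\nu$ is the
image of $e^{-t\re s}\sum_i\alpha_i\,d\eta_i(t)$ under $t\mapsto\omega t$. This
measure satisfies $\int d|\nu|\le\sum_i|\alpha_i|x_i$ and
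$\int t\,d|\nu|\le\omega\sum_i|\alpha_i|x_i'$. Lemma~\ref{lem:key} and
$2|\alpha_i\alpha_l|\le\alpha_i^2+\alpha_l^2$ give
\[
\ell_\phi\Big(\overline{(h(s)^\top\alpha)^2}\Big)
\le2\omega\sum_{i,l}|\alpha_i\alpha_l|\,x_ix_l'
\le\omega\sum_i\alpha_i^2\sum_l(x_ix_l'+x_i'x_l).
\]
The inner sum is the $i$th entry of $-(hh^\top)'(0)\one$. Now use
$v^*hh^\top v=(h^\top\re v)^2+(h^\top\im v)^2$ and sum over all terms of $F$.
The left side becomes $\ell_\phi(\varrho e^{\jj\phi})=\varrho\phi$.
\end{proof}

A scalar pure delay $F(s)=e^{-\theta s}$ attains equality in \eqref{eq:phase}
at $s=\jj\omega$ whenever $0\le\omega\theta\le\pi$.

\section{Stability Properties}

In deviation variables, \eqref{eq:pi} reads $\tilde u=(A-K/s)\tilde y$. The
cascade from $u$ to $y$ is Hurwitz. Hence the closed-loop eigenvalues with
$\re s\ge0$ are the zeros of
\begin{equation}\label{eq:char}
\Delta(s)=\det\big(sI-(sA-K)G(s)\big)=\det\big(sI-(sA-K)Q^{-1}M(s)\big),
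\end{equation}
where the second equality uses Theorem~\ref{th:model}(I). Under
Assumption~\ref{as:rank}, $\Delta(0)\ne0$.

\subsection{Heterogeneous Gains}

\begin{theorem}\label{th:het}
Let Assumptions~\ref{as:mirror} and~\ref{as:rank} hold, let $0<\kp_i\le q_i$ for
all $i$, and put $\Theta=(I-Q^{-1}M_0A)^{-1}\theta$. The closed loop is stable
if
\begin{equation}\label{eq:het}
\kI_i\,\Theta_i<\tfrac\pi2\,\kp_i\qquad\text{for all }i .
\end{equation}
In particular, each of the following conditions is sufficient:
\begin{enumerate}[label=(\Roman*),wide,labelindent=0pt]
\item $\kp_i=q_i$ and $k_i\theta_i<\pi/2$ for all $i$;
\item $\kI_i\,\Vt<\frac\pi2(\kp_i)^2$ for all $i$.
\end{enumerate}
In none of these three conditions can $\pi/2$ be replaced by a larger constant.
\end{theorem}

\begin{proof}
We first show that closing the proportional loops preserves the class of
kernels. Put $R=AQ^{-1}\ge0$ and $B=I-A$. For $\re s\ge0$ we have
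$|M_{il}(s)|\le(M_0)_{il}$, so the absolute row sums of $RM(s)$ are at most
$\max_ia_i<1$. Therefore
\[
F:=BM(I-RM)^{-1}B=\sum_{r\ge0}BM(RM)^rB
\]
converges uniformly on $\re s\ge0$, and also in a complex neighborhood of zero.
Since $M$ is symmetric,
\begin{align*}
M(RM)^{2r}&=[N(RM)^r]^\top D\,[N(RM)^r],\\
M(RM)^{2r+1}&=[M(RM)^r]^\top R\,[M(RM)^r].
\end{align*}
Thus $F$ is a completely positive kernel. Moreover,
$F'(0)=B(I-M_0R)^{-1}M'(0)(I-RM_0)^{-1}B$ and $(I-RM_0)\one=B\one$. With
Theorem~\ref{th:model}(II), this gives
\begin{equation}\label{eq:Theta}
-F'(0)\one=B(I-M_0R)^{-1}Q\theta=\diag(\kp_i)\,\Theta,\qquad
\sum_i\kp_i\Theta_i=\one^\top Q\theta=\Vt .
\end{equation}

Suppose that $\Delta(s)=0$ with $\re s\ge0$. Then $s\ne0$, and by conjugation we
may take $\omega=\im s\ge0$. Let $W=B^2QK^{-1}=\diag((\kp_i)^2/\kI_i)$. The last
matrix in \eqref{eq:char} factors as
\[
s(I-RM)+KQ^{-1}M=KQ^{-1}B^{-1}\,(sW+F)\,B^{-1}(I-RM).
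\]
Hence $F(s)v=-sWv$ for some $v\ne0$, and
$v^*F(s)v=|s|\,(v^*Wv)\,e^{-\jj\phi}$ with $\phi\in[\pi/2,\pi]$.
Theorem~\ref{th:phase} and $\omega\le|s|$ yield
\[
\frac\pi2\sum_i\frac{(\kp_i)^2}{\kI_i}|v_i|^2\le\sum_i\kp_i\Theta_i|v_i|^2,
\]
which contradicts \eqref{eq:het}.

In case (I), $A=0$ and $\Theta=\theta$. In case (II), $\Theta\ge0$ and
\eqref{eq:Theta} give $\Theta_i\le\Vt/\kp_i$, so \eqref{eq:het} holds.
Optimality of the constant is shown in Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}
For $m=1$, condition (I) is contained in \cite{BC}. Theorem~\ref{th:het} shows
that the constant does not deteriorate with the number of producers, the number
of loops or the spread of the transport times. Its proof uses no property of the
pipe lags beyond those in Theorem~\ref{th:model}(I)--(II) and analyticity at
zero. So it also excludes zeros of $\Delta$ in $\re s\ge0$ for plug flow, where
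$e^{-\tau_es}$ replaces $(1+\tau_es)^{-1}$ in \eqref{eq:H}.
\end{remark}

\subsection{The Exact Region for a Common Tuning}

Define
\[
\kappa(a)=\begin{cases}
\min\big\{\pi/2,\ \sqrt{1-a^2}\,\arccos a\big\},&|a|<1,\\
0,&|a|\ge1 .
\end{cases}
\]
The second term in the minimum is the classical stability limit of a single loop
with a pure delay (see, e.g., \cite{Kua}).

\begin{theorem}\label{th:exact}
Fix $a\in\mathbb R$, $k>0$ and $\bar\theta>0$, and let all producers use $a_i=a$
and $k_i=k$. Consider the systems that satisfy Assumptions~\ref{as:mirror}
and~\ref{as:rank} and $\max_i\theta_i\le\bar\theta$.
\begin{enumerate}[label=(\Roman*),wide,labelindent=0pt]
\item If $k\bar\theta<\kappa(a)$, the closed loop is stable for all of them.
\item If $k\bar\theta>\kappa(a)$, one of them, with two producers and
tree-shaped layers, has a closed-loop eigenvalue with positive real part.
\end{enumerate}
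\end{theorem}

\begin{proof}
Fix a system and let $\mathcal R=\{(a,k):0<k\bar\theta<\kappa(a)\}$. Suppose
that $\Delta(\jj\omega)=0$ for some $\omega>0$ and $(a,k)\in\mathcal R$. Then
$Qv=(a+\jj k/\omega)M(\jj\omega)v$ for some $v$ with $v^*Qv=1$. So
\[
v^*M(\jj\omega)v=(a+\jj k/\omega)^{-1}=\varrho e^{-\jj\phi},\qquad
\cos\phi=a\varrho,\qquad \sin\phi=k\varrho/\omega,
\]
with $\phi\in(0,\pi)$. We have
$\varrho\le\sum_{i,l}(M_0)_{il}|v_i||v_l|\le v^*Qv=1$. Hence $\phi$ lies between
$\pi/2$ and $\arccos a$. The function $\phi\sin\phi$ is log-concave on
$(0,\pi)$, so its minimum over this interval is attained at an endpoint. Thus
$\phi\sin\phi\ge\kappa(a)$. But Theorem~\ref{th:phase} gives
$\varrho\phi\le\omega\bar\theta$, that is, $\phi\sin\phi\le k\bar\theta$. This
is a contradiction.

So no closed-loop eigenvalue meets the imaginary axis as $(a,k)$ ranges over the
connected set $\mathcal R$. The points of $\mathcal R$ with $a=0$ give stability
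by Theorem~\ref{th:het}(I). Continuity of the eigenvalues proves (I). Claim (II)
is proved in Appendix~\ref{app:sharp}.
\end{proof}

\section{Passivity Properties}\label{sec:pass}

In this section the loads may vary. We view $-L$ as the input of the closed
loop, and the vector $T_{\mathrm C}$ of consumer temperatures $T_c$ as its
output. The closed loop is \emph{shifted passive} if, for each equilibrium, some
nonnegative function $\mathcal H$ of the state satisfies
$\dot{\mathcal H}\le-\tilde L^\top\TC$ along all solutions.

For each producer $i$, define a random consumer $C$ and a random time $\tau\ge0$
by
\begin{equation}\label{eq:law}
\EE_i\big[e^{-s\tau}1_{\{C=c\}}\big]=\frac{d_c}{q_i}H_{ci}(s)\,\Gamma_{ii}^{1/2}(s).
\end{equation}
This is a probability law, since the weights of the paths leaving $i$ sum to
$q_i$. The time $\tau$ is the one-way travel time of the producer's water, with
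half of the lags of its exchanger and tank included. Let $\mu_i$ and
$\sigma_i^2$ be its mean and variance.

\begin{theorem}\label{th:pass}
Let Assumptions~\ref{as:mirror} and~\ref{as:rank} hold, and suppose that
\begin{equation}\label{eq:local}
|a_i|+2k_i\mu_i+k_i^2\sigma_i^2<1\qquad\text{for all }i .
\end{equation}
\begin{enumerate}[label=(\Roman*),wide,labelindent=0pt]
\item The closed loop is shifted passive, with a positive definite quadratic
storage function.
\item If $L_c=\psi_c(T_c)$ with each $\psi_c$ nondecreasing and globally
Lipschitz, then for each $y^\star$ there is a unique equilibrium. It satisfies
$y=y^\star$ and is globally asymptotically stable.
\end{enumerate}
Conversely, let $a\in[0,1)$ and $k,\mu,\sigma>0$ satisfy
$a+2k\mu+k^2\sigma^2>1$. Then there are mirrored single-producer systems, with
$(\mu_1,\sigma_1)$ arbitrarily close to $(\mu,\sigma)$, whose closed loop with
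gains $(a,k)$ is not shifted passive.
\end{theorem}

\begin{proof}
Remove the consumers, and regard the rest of the closed loop as a system with
input $\TC$ and output $D(\TC-\tilde T^{\mathrm{in}})$. Here $T^{\mathrm{in}}$
collects the consumers' inlet temperatures. The transfer matrix is
\[
Y(s)=D-DH\,\Gamma(A-K/s)Q^{-1}H^\top D .
\]
It is symmetric, so its Hermitian part can be tested on real vectors $v$. For
$\omega\ne0$ and $g_i=a_i+\jj k_i/\omega$, \eqref{eq:law} gives
\begin{equation}\label{eq:Y}
v^\top Y(\jj\omega)v=\sum_iq_i\Big(\EE_i[v_C^2]-g_i\,\EE_i[e^{-\jj\omega\tau}v_C]^2\Big).
\end{equation}

\emph{Step 1: each producer contributes a nonnegative real part.} Fix $i$ and
drop the index. Write $\sqrt g\,e^{-\jj\omega\tau}=\alpha+\jj\beta$ with real
random variables $\alpha,\beta$. On the real space $L^2$,
\[
\re\big(g\,\EE[e^{-\jj\omega\tau}f]^2\big)
=\langle\alpha,f\rangle^2-\langle\beta,f\rangle^2=:\langle f,Sf\rangle .
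\]
The symmetric operator $S$ has rank at most two and at most one positive
eigenvalue. Hence $S\preceq I$ if and only if $\det(I-S)\ge0$. Put
$\chi=\EE e^{-2\jj\omega\tau}$. Then $\|\alpha\|^2+\|\beta\|^2=|g|$ and
$\|\alpha\|^2-\|\beta\|^2+2\jj\langle\alpha,\beta\rangle=g\chi$, so
\begin{equation}\label{eq:det}
\det(I-S)=(1-\|\alpha\|^2)(1+\|\beta\|^2)+\langle\alpha,\beta\rangle^2
=1-\re(g\chi)-\tfrac14|g|^2(1-|\chi|^2).
\end{equation}
Let $\tau'$ be an independent copy of $\tau$. We have
\begin{gather*}
\re(g\chi)\le|a||\chi|+2k\mu,\qquad
\tfrac14a^2(1-|\chi|^2)\le|a|(1-|\chi|),\\
1-|\chi|^2=\EE[1-\cos2\omega(\tau-\tau')]\le4\omega^2\sigma^2 .
\end{gather*}
Thus $\det(I-S)\ge1-|a|-2k\mu-k^2\sigma^2>0$. For small $\varepsilon>0$,
\eqref{eq:local} still holds after all pairs $(a_i,k_i)$ are divided by
$1-\varepsilon$. Therefore $S\preceq(1-\varepsilon)I$, and \eqref{eq:Y} gives
\begin{equation}\label{eq:spr}
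Y(\jj\omega)+Y(\jj\omega)^*\succeq2\varepsilon D\qquad(\omega\ne0).
\end{equation}

\emph{Step 2: the storage function.} The system without consumers is a cascade
of a Hurwitz block, the $m$ integrators, and another Hurwitz block. Its zero
eigenvalue is therefore semisimple. In suitable coordinates it reads
\[
\dot\xi=B_1\TC,\qquad\dot x=A_2x+B_2\TC,\qquad
D(\TC-\tilde T^{\mathrm{in}})=C_1\xi+C_2x+D\TC,
\]
with $\xi\in\mathbb R^m$ and $A_2$ Hurwitz. The residue of $Y$ at zero is
$C_1B_1=DXKQ^{-1}X^\top D$, which has rank $m$. Two full-rank factorizations of
a matrix differ by an invertible factor. So we may choose $\xi$ such that
$B_1=C_1^\top=(KQ^{-1})^{1/2}X^\top D$.

The term $C_1B_1/(\jj\omega)$ is skew-Hermitian. Hence
$Y_2(s)=D+C_2(sI-A_2)^{-1}B_2$ also satisfies \eqref{eq:spr}, and by continuity
it does so at $\omega=0$ and $\omega=\infty$. We use the strict
Kalman--Yakubovich--Popov lemma, which needs no controllability \cite{Ran}: if
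$A_2$ is Hurwitz and $Y_2+Y_2^*\succ0$ on $\jj\mathbb R\cup\{\infty\}$, then
there are $\Pi\succ0$ and $\delta>0$ such that
\[
x^\top\Pi(A_2x+B_2w)-w^\top(C_2x+Dw)\le-\delta(|x|^2+|w|^2)
\quad\text{for all }x,w .
\]
The consumers, with volumes $V_c$, obey
$\diag(V_c)\frac{d}{dt}\TC=-C_1\xi-C_2x-D\TC-\tilde L$. Thus
\[
\mathcal H=\tfrac12\TC^\top\diag(V_c)\TC+\tfrac12|\xi|^2+\tfrac12x^\top\Pi x
\]
satisfies $\dot{\mathcal H}\le-\tilde L^\top\TC-\delta(|x|^2+|\TC|^2)$. This
proves (I).

\emph{Step 3: monotone loads.} At an equilibrium,
$T_c+\psi_c(T_c)/d_c=(Xu)_c$. So $T_c=\varphi_c((Xu)_c)$ for a Lipschitz,
strongly increasing function $\varphi_c$. Equilibria correspond to solutions $u$
of $X^\top D\varphi(Xu)=Qy^\star$. The left side is the gradient of a strongly
convex function, so there is exactly one solution. Monotonicity gives
$\tilde L^\top\TC\ge0$, and hence $\dot{\mathcal H}\le-\delta(|x|^2+|\TC|^2)$.
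On a solution with $x\equiv0$ and $\TC\equiv0$, the consumer equation gives
$C_1\xi=0$, so $\xi=0$. LaSalle's principle proves (II).

The converse is proved in Appendix~\ref{app:sharp}.
\end{proof}

\section{Examples}\label{sec:ex}

\emph{Equal topology is not enough.} Take two producers and two consumers with
$q_i=d_c=1$, and join each producer to each consumer in both layers. In the
supply layer, let the pipe between $i$ and $c$ carry $2/3$ if $i=c$ and $1/3$
otherwise. In the return layer, exchange these two values. Both flows are
produced by the friction coefficients $q_e^{-2}$. The layers are topologically
equivalent, as required in \cite{MCS}, but they are not mirrored. The matrix
$G(0)$ has eigenvalues $1$ and $-1/9$. The first expression in \eqref{eq:char}
remains valid. It gives $\Delta(0)=-k_1k_2/9<0$, while $\Delta(s)\to+\infty$ as
$s\to+\infty$. So the closed loop has a positive eigenvalue for all
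$\kI_i>0$ and all $\kp_i$. This is the familiar determinant obstruction to
integral control \cite{Mor}.

\medskip\noindent
\emph{Symmetry and static complete positivity are not enough.} Let $Q=I$, $A=0$
and $K=kI$. In \eqref{eq:char}, replace $M$ by the symmetric $2\times2$ matrix
with diagonal entries $\frac{1+\epsilon}2e^{-2s/(1+\epsilon)}$ and off-diagonal
entries $\frac{1-\epsilon}2$, where $0<\epsilon<1$. Its entries are transforms of
nonnegative measures, its value at zero is nonsingular and completely positive,
and both mean times equal one. At $\epsilon=0$, the direction $(1,-1)$
contributes the factor $s+\frac k2(e^{-2s}-1)=(1-k)s+O(s^2)$. So for each $k>1$
there is a positive root when $\epsilon$ is small. The bound $\pi/2$ therefore
relies on the dynamic factorization \eqref{eq:M}.

\medskip\noindent
\emph{Orders of magnitude.} Suppose that $\Vt\le5000\ \mathrm m^3$ and that every
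producer circulates at least $0.1\ \mathrm m^3/\mathrm s$. Take
$\kp_i=0.1\ \mathrm m^3/\mathrm s$, which is about $0.41\ \mathrm{MW/K}$ in
physical units. By Theorem~\ref{th:het}(II), an integral time $\kp_i/\kI_i$ of
nine hours stabilizes every such system that satisfies
Assumptions~\ref{as:mirror} and~\ref{as:rank}.

\section{Conclusions}

In a mirrored DH system at constant flows, the return layer realizes the
flow-weighted transpose of the supply layer. The resulting sum of squares can
take the place of passivity when the producers regulate their return
temperatures. For nonsingular static gain, it gives stability bounds in terms of
mean times with optimal constants, and a passivity property at the consumers.

Stability of a given system persists under small changes of its flows and
volumes, since the Hurwitz property is open. We have not quantified this margin.
Other questions left open are: (i) the exact robust region when the normalized
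proportional gains differ, where our conditions are only sufficient;
(ii) time-varying flows; and (iii) limits on the producers' powers.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:lemma}

Write $\ell=\ell_\phi$. In \eqref{eq:ell}, $\lambda>0$ and $b\ge-1$.

\emph{Step 1: a tangent inequality.} We claim that
\begin{equation}\label{eq:tan}
\ell(e^{\jj t})\le t\qquad(t\ge0).
\end{equation}
With $r=t-\phi$, we have $t-\ell(e^{\jj t})=\phi(1-\cos r)+r-\sin r$. This is
nonnegative for $r\ge0$. For $-\phi\le r<0$ it is at least
$\sin|r|-|r|\cos r$, which is nonnegative because $|r|\le\pi$.

\emph{Step 2: reduction to two atoms.} The case $\nu=0$ is trivial. By scaling
and a change of sign, we may assume that $\int d|\nu|=1$ and $\im\zeta\ge0$. If
$\zeta$ is real, then $\ell(\zeta^2)=-\lambda\zeta^2\le0$. Otherwise, since
$|\zeta|\le1$, the point $\zeta$ lies on a chord of the unit circle that starts
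at $-1$:
\[
\zeta=\frac{e^{\jj\tau}-x}{1+x},\qquad 0<\tau<\pi,\quad x\ge0 .
\]
We show that
\begin{equation}\label{eq:mom}
\int t\,d|\nu|\ge\frac{\tau}{1+x}.
\end{equation}
The function $(1+r^2)\arctan r$ is convex and increasing on $r\ge0$, and it
vanishes at zero. Its tangent $\alpha+\beta r$ at $r=\tan(\tau/2)$ therefore has
$\alpha\le0\le\beta$. Consider the affine function
$J(w)=\alpha(1+\re w)+\beta\im w$. For $0\le t<\pi$,
\[
J(e^{\jj t})=(1+\cos t)\big(\alpha+\beta\tan\tfrac t2\big)
\le(1+\cos t)\big(1+\tan^2\tfrac t2\big)\tfrac t2=t,
\]
with equality at $t=\tau$. On the closed lower half of the unit circle,
$J\le0$. If $t\ge0$ and $\pm e^{\jj t}$ lies in the open upper half, then its
argument is $t$ reduced modulo $\pi$. Hence $J(\pm e^{\jj t})\le t$ for all
$t\ge0$. Now $\zeta$ is the $|\nu|$-average of the points $\pm e^{\jj t}$, taken
with the sign of $\nu$. So $J(\zeta)\le\int t\,d|\nu|$. Since $J(-1)=0$, we also
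have $J(\zeta)=\tau/(1+x)$. This proves \eqref{eq:mom}.

\emph{Step 3: the two-atom inequality.} By \eqref{eq:mom}, it remains to show
that
\[
\Psi(x):=2(1+x)\tau-\ell\big((e^{\jj\tau}-x)^2\big)\ge0\qquad(x\ge0).
\]
By \eqref{eq:tan}, $\Psi(0)\ge0$. Also,
$\Psi'(x)=2(\tau+b\sin\tau)+2\lambda(x-\cos\tau)$, which is nonnegative for
$x\ge\cos\tau$. This settles the case $\tau\ge\pi/2$. For $\tau<\pi/2$, it leaves
only the interval $0\le x\le\cos\tau$.

On this interval let $\vartheta(x)=\arg(e^{\jj\tau}-x)\in[\tau,\pi/2]$ and
$f(x)=|e^{\jj\tau}-x|^2\vartheta(x)$. By \eqref{eq:tan},
$\Psi(x)\ge2[(1+x)\tau-f(x)]$. Differentiation gives
\[
f'=2(x-\cos\tau)\vartheta+\sin\tau,\qquad f''=2\vartheta-\sin2\vartheta\ge0 .
\]
So it suffices to check $f(x)\le(1+x)\tau$ at the two endpoints. At $x=0$
equality holds. At $x=\cos\tau$ the inequality reads
$\frac\pi2\sin^2\tau\le(1+\cos\tau)\tau$, that is, $1-\cos\tau\le2\tau/\pi$.
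This holds because $1-\cos\tau$ is convex on $[0,\pi/2]$. \qed

\section{Proofs of the Sharpness Claims}\label{app:sharp}

\emph{A scalar equation.} We need the following classical fact (cf.\
\cite{Kua}). Let $\alpha=\cos\phi$ with $0<\phi<\pi$. If $\eta>\phi\sin\phi$,
then
\begin{equation}\label{eq:neutral}
\xi(\alpha-e^{\xi})=\eta
\end{equation}
has a root with $\re\xi>0$. To see this, let $\eta$ range over $(0,\infty)$.
Roots with $\re\xi\ge0$ satisfy $0<|\xi|\le\eta/(1-|\alpha|)$. At a root, the
derivative of the left side is $\eta/\xi+\eta-\alpha\xi$. Its real part is
$\eta>0$ if $\xi$ is imaginary. So roots cross the imaginary axis only from left
to right as $\eta$ grows. One of them crosses at $\xi=\jj\phi$ when
$\eta=\phi\sin\phi$.

\medskip\noindent
\emph{Theorem~\ref{th:exact}(II).} The infimum of $\phi\sin\phi$ over
$\phi=\arccos(a\varrho)$, with $0<\varrho<1$ and $|a|\varrho<1$, is $\kappa(a)$.
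Choose such a $\varrho$, and $\theta_0<\bar\theta$, with
$k\theta_0>\phi\sin\phi$.

Take two producers with $q_i=1$. Each sends the flow $\varrho$ to a private
consumer, through a chain of $r$ equal pipes with total residence time
$\theta_0/(2\varrho)$. Each sends the flow $1-\varrho$ through one pipe to the
junction of a shared consumer. Mirror this tree, and give every cell outside the
chains the residence time $1/r$. Then
$M_0=\varrho I+\frac{1-\varrho}2\one\one^\top$ is nonsingular, and
$\theta_i=\theta_0+O(1/r)\le\bar\theta$ for large $r$. The vector $(1,-1)$ is an
eigenvector of $M(s)$, with eigenvalue
\[
\lambda_r(s)=\varrho\Big(1+\frac sr\Big)^{-4}
\Big(1+\frac{s\theta_0}{2\varrho r}\Big)^{-2r}
\longrightarrow\varrho\,e^{-s\theta_0/\varrho}.
\]
The convergence is locally uniform in $\re s>0$, and $s-(as-k)\lambda_r(s)$ is a
factor of $\Delta(s)$. With $\xi=s\theta_0/\varrho$, the zeros of its limit are
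the roots of \eqref{eq:neutral} for $\alpha=a\varrho$ and $\eta=k\theta_0$. By
Hurwitz's theorem, $\Delta$ has a zero with $\re s>0$ for large $r$.

\medskip\noindent
\emph{The constant in Theorem~\ref{th:het}.} Use the same construction with one
producer, $\varrho=1$, no shared consumer, and $\kp_1=q_1=1$. Then
$\Theta_1=\theta_1=\Vt\to\theta_0$, so the three conditions coincide. If
$\kI_1\theta_0>\pi/2$, then \eqref{eq:neutral} with $\alpha=0$ gives instability
for large $r$.

\medskip\noindent
\emph{The converse in Theorem~\ref{th:pass}.} Choose a law on two points
$t_1,t_2>0$, with probabilities $d_1,d_2$, mean $\mu$ and variance $\sigma^2$.
Let one producer feed consumer $c\in\{1,2\}$ with the flow $d_c$, through $r$
equal pipes of total residence time $t_c$. Mirror this layer, and give all other
cells the residence time $1/r$.

As $r\to\infty$, the law \eqref{eq:law} converges, with its first two moments,
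to the law in which $\tau=t_C$. For this limit law, every random variable has
the form $v_C$. Moreover, \eqref{eq:det} tends to
$1-a-2k\mu-k^2\sigma^2<0$ as $\omega\to0$. So there are $\omega>0$ and a real $v$
for which \eqref{eq:Y} has negative real part, in the limit and hence for all
large $r$.

Prescribe $\TC=v\cos\omega t$, take the periodic response of the other states,
and define $\tilde L$ by the consumer equation. Along this periodic solution,
the mean of $-\tilde L^\top\TC$ is $\frac12\re(v^\top Y(\jj\omega)v)<0$. Hence no
storage function exists. \qed

\end{document}
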